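# Exact sublinear convergence rates for coordinate descent in polyhedral sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilenne derived asymptotic rates for cyclic, synchronous and random coordinate descent from the reduced Hessian at the solution. These rates degenerate when that Hessian is singular. We compute the exact asymptotics in the singular case, for convex costs that are subanalytic, or smooth with polynomial growth. Almost surely, random coordinate descent either converges linearly or satisfies $x^k=x^\star+k^{-1/(p-2)}(w+o(1))$ with $w\neq0$. We find the exact worst-case constant of the expected error. Neither result needs strict complementarity. Under strict complementarity, for smooth costs and scalar blocks, we determine which $p$ occurs from every initial point. The cyclic algorithm follows a nonsymmetric limit flow, which yields an explicit bound on its constant and can prevent any limit from existing.

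## 1 Introduction

Near a regular solution, coordinate descent behaves like a linear iteration. Bilenne [1] made this precise for projected block gradient steps in polyhedra, under strict complementarity and twice continuous differentiability; see [2] for a later proximal version. If the reduced Hessian is singular, these results say only that the asymptotic rate is at most 1. The Kurdyka–Łojasiewicz theory [3, 4, 5] then supplies polynomial upper bounds, but neither the rate of a given sequence nor its leading constant. Exact results are available for continuous gradient flows [6, 7, 8] and for certain alternating projections [9].

In this work we obtain the exponent, the limit motion and the constant for coordinate descent in the singular case. The principal results concern the random algorithm and rest on two properties of the sampling noise. It is negligible at the scale of the error, so the rescaled iterates follow a deterministic flow and converge (Propositions 3 and 4). It nevertheless suffices to drive the iterates off the thin set where convergence would be faster (Proposition 5). For instance, the cost gap in Corollary 1 has the same explicit equivalent from every nonoptimal initial point. We add nothing to the known linear rates.

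*Outline —* Section 2 formulates the algorithms and gives growth and descent estimates. Section 3 derives the asymptotics common to all implementations and then examines each of them. Auxiliary proofs are in the Appendix.

*Notation —* Subscripts of vectors denote blocks, and $\|x\|_M^2=\langle Mx,x\rangle$. The positive constants $c,C,\eta$ may change from line to line. They depend only on the problem, the algorithm, a bound on the initial cost, and the bounds named in the argument. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$; in statements about one sequence, the implied constants may depend on that sequence. The symbols $\mathrm E_k$ and $\Pr_k$ denote conditioning on the first $k$ steps.

## 2 Gradient projection near a singular solution

### 2.1 Formulation

**Problem 1.** *Minimize $f$ over $X=X_1\times\dots\times X_n\subset\mathbb R^m$. Here $f:\mathbb R^m\to\mathbb R$ is convex with locally Lipschitz gradient, the $X_i$ are polyhedra or, more generally, closed convex semialgebraic sets, and there is a unique solution $x^\star$.*

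We normalize $x^\star=0$ and $f(0)=0$. Put $F=f$ on $X$ and $F=+\infty$ elsewhere. The sublevel sets of $F$ are compact. We write $H=\nabla^2f(0)$ when it exists. The following is assumed throughout.

**Assumption 1.** *Either (a) $f$ is subanalytic near $0$, for instance analytic or semialgebraic, or (b) for some integer $N\ge2$, $f$ is $C^{N+1}$ and $F(x)\ge c\|x\|^N$ near $0$.*

This excludes costs such as $e^{-1/x^2}$, for which no power law holds.

**Algorithm 1 (Coordinate gradient projection [1]).** Fix $\beta,\sigma\in(0,1)$ and symmetric scaling matrices $T_i(x)$ with eigenvalues in a fixed compact subset of $(0,\infty)$. An update of block $i$ replaces $x$ by $x+d_i$, where $d_i$ is supported on that block and minimizes
$$\langle\nabla_if(x),d\rangle+\tfrac12\|d\|^2_{A_i}\quad\text{subject to }x_i+d\in X_i,\qquad A_i=[aT_i(x)]^{-1}.\tag{1}$$
The step size $a$ is the largest of $1,\beta,\beta^2,\dots$ such that $f(x)-f(x+d_i)\ge\sigma\|d_i\|^2_{A_i}$.

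One step of the *cyclic* algorithm updates blocks $1,\dots,n$ in turn. One step of the *random* algorithm updates a block drawn independently with probabilities $\pi_i>0$. The *synchronous* algorithm treats $x$ as a single block, so we regard it as the random algorithm with $n=1$.

Optimality in (1) gives $f(x)-f(x+d_i)\ge\|d_i\|_{A_i}^2-C\|d_i\|^2$, so the step sizes are bounded away from zero. If $f$ is $C^2$ near $0$, the $T_i$ are continuous at $0$, and
$$2(1-\sigma)T_i(0)^{-1}\succ H_{ii}\quad\text{for all }i,\tag{2}$$
then Taylor's theorem shows in the same way that $a=1$ near $0$, as in [1, Proposition 1].

### 2.2 Growth in polyhedral sets

For $\|u\|=1$, $0<\delta\le\frac12$ and small $r>0$, put
$$\psi(u,\delta,r)=\min\Big\{1,\ \min_{\|v-u\|\le\delta}F(rv)\Big\}.$$

**Lemma 1 (Growth orders).**

*(i) There is a rational number $p(u)$, the growth order of the direction $u$, such that $\psi(u,\delta,r)\asymp r^{p(u)}$ as $r\to0$ for each small $\delta$. It takes finitely many values. Let $\mathcal P$ be the set of values larger than 2, and $\bar p=\max(\mathcal P\cup\{2\})$. Then $F(x)\ge c\|x\|^{\bar p}$ on bounded sets.*

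*(ii) Let $p<p'$ be consecutive in $\mathcal P\cup\{2\}$, and $\delta>0$. There are $\theta_0,C_0>0$ such that, if $\|x\|\le\theta_0$ and $F(x)\le\theta_0\|x\|^p$, some $z$ satisfies $\|z-x\|\le\delta\|x\|$ and $F(z)\le C_0\|x\|^{p'}$.*

*(iii) For rational $p>2$, the functions $r^{-p}F(r\,\cdot)$ epi-converge as $r\to0$ to a function $\varphi_p:\mathbb R^m\to[0,\infty]$. It is convex, lower semicontinuous, positively $p$-homogeneous and globally subanalytic. For each $R$ and small $r$, every point of norm at most $R$ in one of the two epigraphs is within $Cr^\eta$ of the other.*

We extend $p(u)$ to nonzero vectors by normalization. Clearly $\varphi_p(u)=0$ if $p(u)>p$, and $\varphi_p(u)=\infty$ if $p(u)<p$. For $p\in\mathcal P$, let $V_p\ne\{0\}$ be the linear span of $\operatorname{dom}\varphi_p$.

For smooth costs in polyhedra, the growth orders can be read off along rays. The proof uses the anisotropic expansion of Schulz [10].

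**Proposition 1 (Growth orders in polyhedra).** *Let $X$ be a polyhedron and $f$ be $C^\infty$ near $0$. Let $K$ be the cone of feasible directions $u$ with $\langle\nabla f(0),u\rangle=0$ and $Hu=0$. For $u\ne0$, we have $p(u)>2$ iff $u\in K$, and then $p(u)$ is the order of the zero of $t\mapsto f(tu)$. Thus $\mathcal P$ consists of at most $\dim\ker H$ even integers.*

*If $p\in\mathcal P$ and either $p=4$ or $\dim\ker H=1$, then $\varphi_p(u)=D^pf(0)[u,\dots,u]/p!$ on $K$, and $\varphi_p=\infty$ elsewhere.*

Both results are proved in the Appendix.

### 2.3 Descent over many steps

For a generated sequence, write
$$F_k=F(x^k),\qquad r_k=\|x^k\|,\qquad \Delta^k=x^{k+1}-x^k,\qquad \Lambda_{kl}=\sum_{k\le j<l}\|\Delta^j\|.$$
For the random algorithm, put $\zeta^k=\pi_i^{-1}A_i\Delta^k$, where $i$ is the block drawn. For the cyclic algorithm, put
$$\zeta_i^k=A_i\Delta_i^k+\nabla_if(x^{k,i})-\nabla_if(x^k),$$
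where $x^{k,i}$ is the point at which block $i$ is updated. The next lemma turns a one-step inequality of the kind used by Nesterov [11] into a pathwise estimate.

**Lemma 2.** *Fix $q>2$. There are nonincreasing random sequences $e_k\ge\sqrt{F_k}$ and $\Gamma_k$ such that, almost surely, $F_k\to0$, $\Gamma_k\to0$, and for all $k\le l$ and $z\in X$,*
$$\|\zeta^k\|\le C\|\Delta^k\|,\qquad \|\Delta^k\|^2\le C(F_k-F_{k+1}),\qquad \Lambda_{kl}^2\le C(l-k)(F_k-F_l),\tag{3}$$
$$F_k-\mathrm E_kF_{k+1}\ge c\min\{F_k,F_k^2/r_k^2\}\quad\text{if }x^k\ne0,\tag{4}$$
$$\sum_{k\le j<l}\big(F_j-F(z)\big)\le\sum_{k\le j<l}\langle\zeta^j,z-x^j\rangle+e_k\big(\|z-x^k\|+\Lambda_{kl}\big)+Ce_k^2,\tag{5}$$
$$e_l\le\Gamma_kF_l^{1/q},\qquad \mathrm E_k\Gamma_k^2\le CF_k^{1-2/q}.\tag{6}$$

*Proof.* The step size rule, the Lipschitz continuity of $\nabla f$ and the Cauchy–Schwarz inequality give (3).

Let $D_i=f(x)-f(x+d_i)$. Then $-\langle\nabla_if(x),d_i\rangle\le D_i+C\|d_i\|^2\le CD_i$. Optimality in (1) therefore yields
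$$\langle\nabla_if(x),x_i-z_i\rangle\le\langle A_id_i,z_i-x_i\rangle+CD_i.$$
Sum over $i$, with $x=x^j$ in the random case and $x=x^{j,i}$ in the cyclic case. With $\omega_j=F_j-\mathrm E_jF_{j+1}$, convexity gives
$$F_j-F(z)\le\langle\mathrm E_j\zeta^j,z-x^j\rangle+C\omega_j.\tag{7}$$
Taking $z=0$ gives $F_j\le Cr_j\sqrt{\omega_j}+C\omega_j$, hence (4). Since $\mathrm E\sum_j\omega_j\le F_0$, it follows that $F_j\to0$ almost surely.

Consider the martingale $W^l=\sum_{j<l}(\mathrm E_j\zeta^j-\zeta^j)$, and define
$$e_k=\sqrt{F_k}+\Big(\sum_{j\ge k}\omega_j\Big)^{1/2}+\sup_{j,l\ge k}\|W^l-W^j\|.$$
For any two vector sequences, summation by parts gives
$$\Big|\sum_{k\le j<l}\langle W^{j+1}-W^j,z-x^j\rangle\Big|\le\max_{k\le j\le l}\|W^l-W^j\|\,\big(\|z-x^k\|+\Lambda_{kl}\big).\tag{8}$$
Summing (7) thus proves (5).

By (3) and Doob's $L^2$ inequality, $\mathrm E_\tau e_\tau^2\le CF_\tau$ for every finite stopping time $\tau$. If $F_j=0$, the sequence has stopped and $e_j=0$. Put $\Gamma_k=\sup_{j\ge k}e_j/F_j^{1/q}$, with $0/0=0$. When $F_k>0$, let $\tau_\nu$ be the first $j\ge k$ with $F_j\le2^{-\nu}F_k$. Then
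$$\mathrm E_k\Gamma_k^2\le\sum_{\nu\ge0}(2^{-\nu-1}F_k)^{-2/q}\,\mathrm E_ke_{\tau_\nu}^2\le CF_k^{1-2/q}.$$
This proves (6), and $\Gamma_k\to0$ follows by monotonicity. ∎

We record two consequences. First, (3) and (5) give, for $l>k$,
$$F_l\le F(z)+C(F_k-F_l)+C\,\frac{\|z-x^k\|^2+e_k^2}{l-k}.$$
Hence there are constants $C_1$ and $\gamma\in(0,1)$ such that
$$F(z)\le\tfrac14F_k\ \text{ and }\ (l-k)F_k\ge C_1\big(\|z-x^k\|^2+e_k^2\big)\quad\Longrightarrow\quad F_l\le\gamma F_k.\tag{9}$$
Second, if $p>2$ and $r_j+e_j\le RF_j^{1/p}$ for all $j\ge k_0$, then
$$G_k:=F_k^{-(p-2)/p}\ge c(k-k_0)\qquad(k\ge k_0).\tag{10}$$
Indeed, (9) with $z=0$ produces indices with $k_{\nu+1}-k_\nu\le CG_{k_\nu}$ along which $G$ grows at least geometrically. Thus $k_{\nu+1}-k_0\le CG_{k_\nu}$, and (10) follows because $G$ is nondecreasing.

When $\mathcal P\ne\emptyset$, we fix $q\in(2,\min\mathcal P)$ from now on.

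## 3 Asymptotic convergence rates

*Terminology —* For $p>2$, write $\alpha=1/(p-2)$, so that $p\alpha=1+2\alpha$. A sequence has *type $p$* if $r_k\asymp k^{-\alpha}$ and $F_k\asymp k^{-p\alpha}$. It has *type 2* if $F_k$, and hence $r_k$, is $O(\rho^k)$ for some $\rho<1$.

As a preliminary we show that sequences have a type. The argument adapts the idea of characteristic exponents of gradient trajectories, due to Kurdyka, Mostowski and Parusiński [6].

**Lemma 3.** *Let $p<p'$ be consecutive in $\mathcal P\cup\{2\}$. There is $\theta>0$ with the following property. If, at some step $k$,*
$$0<F_k\le\theta\min\{1,r_k^p\},\qquad\Gamma_k\le1,\qquad\Gamma_kF_k^{1/q}\le\theta r_k,$$
*then no iterate vanishes and $F_j=O(r_j^{p'})$.*

*Proof.* Choose $\varepsilon\in(0,\frac12)$ with $\gamma\le(1-\varepsilon)^{\bar p}$. By (3), we can choose $\delta$ so that $(l-j)F_j\le(2C_1+1)\delta^2r_j^2$ implies $\Lambda_{jl}\le\varepsilon r_j$. Take $\theta_0,C_0$ from Lemma 1(ii), and put $R_j=F_j/r_j^{p'}$.

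Call an index $j\ge k$ *good* if
$$x^j\ne0,\qquad F_j\le\theta_0r_j^p,\qquad \Gamma_kF_j^{1/q}\le\delta r_j.$$
At a good index, $\sqrt{F_j}\le e_j\le\delta r_j$. For small $\theta$, the index $k$ is good and $r_j\le\theta_0$ for all $j\ge k$. Since $p'>\max\{p,q\}$, for small $\theta$ every $j\ge k$ with $x^j\ne0$ and $R_j\le2^{\bar p+2}C_0$ is also good.

Given a good $j$, define
$$j^+=j+1\ \text{ if }R_j\le4C_0,\qquad j^+=j+\lceil2C_1\delta^2r_j^2/F_j\rceil\ \text{ otherwise.}$$
In both cases $r_i\ge(1-\varepsilon)r_j$, and so $R_i\le2^{\bar p}R_j$, for $j\le i\le j^+$. In the first case this makes $j^+$ good.

In the second case, Lemma 1(ii) and (9) give $F_{j^+}\le\gamma F_j$. Hence $F/r^s$ does not increase from $j$ to $j^+$ for any $s\in[0,\bar p]$. Thus $j^+$ is good and $R_{j^+}\le R_j$. Iterating from $k$ proves the lemma. ∎

**Proposition 2 (Type of a sequence).** *Every cyclic sequence and almost every random sequence has a type in $\mathcal P\cup\{2\}$. If $\mathcal P\ne\emptyset$ and $\epsilon>0$, the type is $\bar p$ with probability at least $1-\epsilon$ from each point of some nonempty relatively open subset of $X$.*

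*Proof.* Suppose $\mathcal P\ne\emptyset$. Let $\mathcal A$ be the event that no iterate vanishes and $F_k=O(r_k^{p})$ for some $p\in\mathcal P$.

On $\mathcal A$, take the largest such $p$. Then $\Gamma_kF_k^{1/q}=o(r_k)$. If $p<\bar p$, maximality and Lemma 3 force $F_k>\theta r_k^p$ for large $k$. If $p=\bar p$, Lemma 1(i) gives a bound of the same form. Thus $F_k\asymp r_k^p$, and (10) yields $F_k=O(k^{-p\alpha})$.

For the lower bound, take $l$ large and let $k<l$ be the last index with $r_k\ge2r_l$. Then $k\to\infty$ as $l\to\infty$, and $\|\Delta^k\|=o(r_k)$, so $r_k\le3r_l$. By (3),
$$r_l^2\le\Lambda_{kl}^2=O(l\,r_l^p).$$
Hence the sequence has type $p$.

By (6) and Markov's inequality, $\Gamma_k\le CF_k^{1/2-1/q}$ with conditional probability at least $\frac12$. Lemma 3, with $p=2$, thus gives $\theta_1>0$ such that $\Pr_k(\mathcal A)\ge\frac12$ whenever $0<F_k\le\theta_1\min\{1,r_k^2\}$. By Lévy's zero–one law, almost surely outside $\mathcal A$ we have $F_k\ge\theta_1r_k^2$ for all large $k$. If $\mathcal P=\emptyset$, such a bound always holds.

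Let $n_k$ count the indices $j<k$ with $F_j\ge\theta_1r_j^2$. By (4), $(1-c)^{-n_k}F_k$ is a nonnegative supermartingale for some $c\in(0,1)$, so it is almost surely bounded. The remaining sequences therefore have type 2.

Finally, for large $C$ the set $\{x\in X:0<\|x\|<\rho,\ F(x)<C\|x\|^{\bar p}\}$ is nonempty for every $\rho>0$. For small $\rho$ and $x^0$ in this set, Lemma 3 applies with $k=0$ and $p'=\bar p$ provided $\Gamma_0\le1$. By (6), this has probability tending to 1 as $\rho\to0$. ∎

To compute constants we need more regularity of the steps.

**Assumption 2.** *Near $0$, all step sizes equal 1 and $\|T_i(x)-T_i(0)\|\le C\|x\|^\eta$. For the cyclic algorithm, $f$ is moreover $C^2$ near $0$ and (2) holds.*

Let $T=\operatorname{diag}(T_i(0))$. As in [1], write $H=D-L-L^\top$, with $D$ block diagonal and $L$ strictly block lower triangular. Define
$$\begin{aligned}&\text{random:}&&B=M=\operatorname{diag}\big(\pi_iT_i(0)\big)^{-1};\\&\text{cyclic:}&&B=T^{-1}-L,\qquad M=T^{-1}-\tfrac12D.\end{aligned}$$
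In both cases $M\succ0$, and $M$ is the symmetric part of $B$ as a bilinear form on $V_p$. Indeed, in the cyclic case $B+B^\top=2M+H$, and $F(x)\ge\frac12\langle Hx,x\rangle+o(\|x\|^2)$ implies $V_p\subset\ker H$.

In the cyclic case, $\nabla^2f$ is Hölder continuous at $0$. This is clear under Assumption 1(b), and under (a) it holds because the modulus of continuity is subanalytic. All points visited during step $k$ have norm at most $CF_k^{1/\bar p}$. Hence, for both algorithms and small $F_k$,
$$\|\zeta^k-B\Delta^k\|\le CF_k^\eta\|\Delta^k\|.\tag{11}$$

For $p=\bar p>2$ and $u\in V_p$, put $\|u\|_*=\max\{\langle Bv,u\rangle:v\in V_p,\ \|v\|_M\le1\}$. Define the positive, finite constants
$$\mu=\min_{u\in V_p,\ \|u\|_*=1}\varphi_p(u),\qquad C^\star=\big[p(p-2)\big]^{-\frac p{p-2}}\mu^{-\frac2{p-2}}.\tag{12}$$
If $B$ is symmetric on $V_p$, then $\|u\|_*=\|u\|_M$ and $\mu=\liminf_{x\to0}F(x)/\|x\|_M^p$.

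Limits of the form (14) below were obtained for analytic gradient flows by Choi and Hung [7]. The eigenvector equation describes the asymptotic profiles of homogeneous convex gradient flows; see Bungert and Burger [8].

**Proposition 3 (Limit motion and sharp constant).** *Let Assumption 2 hold. Statements (a)–(c) hold for every cyclic sequence and almost every random sequence of type $p>2$.*

*(a) The polygonal curves $u_k$ with $u_k(j/k)=k^\alpha x^j$ are relatively compact for locally uniform convergence on $(0,\infty)$. Every subsequential limit $u$ belongs to $H^1_{\rm loc}$ and satisfies*
$$-B\dot u(t)\in\partial\varphi_p(u(t))\quad\text{for almost every }t.\tag{13}$$
*Along the same subsequence, $k^{p\alpha}F_{\lfloor kt\rfloor}\to\varphi_p(u(t))$ for all $t>0$.*

*(b) If $p=\bar p$, then $\limsup_kk^{p\alpha}F_k\le C^\star$.*

*(c) If $B$ is symmetric on $V_p$, there is $w\ne0$ such that*
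$$k^\alpha x^k\to w,\qquad Bw-(p-2)\xi\perp V_p\ \text{ for some }\xi\in\partial\varphi_p(w),\qquad k^{p\alpha}F_k\to\frac{\|w\|_M^2}{p(p-2)}.\tag{14}$$

*(d) Let $p=\bar p>2$, let $B$ be symmetric on $V_p$, and let $\epsilon>0$. Every neighborhood of $0$ contains a nonempty relatively open subset of $X$ from each point of which $k^{p\alpha}F_k\to C^\star$ with probability at least $1-\epsilon$.*

*Proof.* Write $\varphi=\varphi_p$. For some $R$ and large $k_0$,
$$\Gamma_{k_0}\le1,\qquad k^\alpha r_k+k^{p\alpha}F_k\le R\quad(k\ge k_0).\tag{15}$$
Since $q<p$, this implies $k^\alpha e_k\le Ck^{-\eta}$.

Fix $R'$ and $S\ge2$. For large $k$, put $u^j=k^\alpha x^j$ and consider indices $k_0\le a<b$ in $[k/S,Sk]$. By (3),
$$\sum_{a\le j<b}\|u^{j+1}-u^j\|^2\le\frac Ck,\qquad\sum_{a\le j<b}\|u^{j+1}-u^j\|\le C\sqrt{\frac{b-a}k}.\tag{16}$$
Given $y$ with $\|y\|+\varphi(y)\le R'$, Lemma 1(iii) provides $z$ with $\|k^\alpha z-y\|\le Ck^{-\eta}$ and $k^{p\alpha}F(z)\le\varphi(y)+Ck^{-\eta}$. Multiplying (5) by $k^{2\alpha}$ and using (11), we obtain
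$$\frac1k\sum_{a\le j<b}\big(k^{p\alpha}F_j-\varphi(y)\big)\le\sum_{a\le j<b}\langle B(u^{j+1}-u^j),y-u^j\rangle+Ck^{-\eta}.\tag{17}$$

(a) By (15) and (16), the curves $u_k$ are bounded in $H^1_{\rm loc}$. Take a subsequence converging to $u$ locally uniformly and weakly in $H^1_{\rm loc}$. Epi-convergence gives $\varphi(u(t))\le\liminf k^{p\alpha}F_{\lfloor kt\rfloor}<\infty$. By (17) and Fatou's lemma,
$$\int_s^t\big(\varphi(u)-\varphi(y)\big)\le\int_s^t\langle B\dot u,y-u\rangle\qquad(0<s<t).$$
Differentiating, for $(y,\varphi(y))$ in a countable dense subset of the graph of $\varphi$, proves (13).

Now use (17) with $y=u(t)$ and the monotonicity of $F_j$. This gives
$$\limsup k^{p\alpha}F_{\lfloor kt\rfloor}-\varphi(u(t))\le\frac{\|B\|}{t-s}\Big(\int_s^t\|\dot u\|\Big)^2\le\|B\|\int_s^t\|\dot u\|^2.$$
Letting $s\uparrow t$ proves the convergence of the values.

(b) We use the chain rule [12, Lemme 3.3]: if $u\in H^1$, $\xi\in L^2$ and $\xi\in\partial\varphi(u)$ almost everywhere, then $\varphi(u)$ is absolutely continuous with derivative $\langle\xi,\dot u\rangle$. Hence $\frac d{dt}\varphi(u)=-\|\dot u\|_M^2$. Euler's identity for homogeneous convex functions gives
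$$p\varphi(u)=-\langle B\dot u,u\rangle\le\|\dot u\|_M\|u\|_*\le\|\dot u\|_M\big(\varphi(u)/\mu\big)^{1/p}.$$
Therefore $\frac d{dt}\varphi(u)^{-(p-2)/p}\ge p(p-2)\mu^{2/p}$, and $\varphi(u(1))\le C^\star$. Part (a) now gives (b).

(c) Let $P$ be the orthogonal projector onto $V_p$ and $A=B-M$, so that $PAP=0$. Lemma 1(iii) gives $\|(I-P)u^j\|\le Ck^{-\eta}$. Since $y\in V_p$,
$$\langle A(u^{j+1}-u^j),y-u^j\rangle=\langle PA(I-P)(u^{j+1}-u^j),y-u^j\rangle-\langle A(u^{j+1}-u^j),(I-P)u^j\rangle.$$
By (8) and (16), both terms sum to $O(k^{-\eta})$. We may therefore replace $B$ by $M$ in (17). The sum on the right then equals
$$\tfrac12\|u^a-y\|_M^2-\tfrac12\|u^b-y\|_M^2+O(1/k).$$

Take $\eta\le1$ and an integer $N\ge2/\eta$. Put $t_\nu=\nu^N$ and $h_\nu=t_{\nu+1}/t_\nu-1\asymp1/\nu$. By Lemma 1(iii), there are points $v_\nu$ with
$$\|v_\nu-t_\nu^\alpha x^{t_\nu}\|\le C\nu^{-2},\qquad\varphi(v_\nu)\le t_\nu^{p\alpha}F_{t_\nu}+C\nu^{-2}.$$
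Apply (17) with $a=k=t_\nu$ and $b=t_{\nu+1}$. Here $u^b=(1-\alpha h_\nu)v_{\nu+1}+O(\nu^{-2})$, and $k^{p\alpha}F_j\ge\varphi(v_{\nu+1})-C/\nu$ for $j\le b$. Set $\Phi=\varphi-\frac\alpha2\|\cdot\|_M^2$, and use the identity $2\langle Mv,v-y\rangle=\|v\|_M^2-\|y\|_M^2+\|v-y\|_M^2$. We find
$$\tfrac12\|v_{\nu+1}-y\|_M^2-\tfrac12\|v_\nu-y\|_M^2\le h_\nu\Big[\Phi(y)-\Phi(v_{\nu+1})+\tfrac\alpha2\|v_{\nu+1}-y\|_M^2\Big]+C\nu^{-2}.\tag{18}$$
Also, (16) gives $\|j^\alpha x^j-v_\nu\|\le C\nu^{-1/2}$ for $t_\nu\le j\le t_{\nu+1}$.

Choose $R'$ as required by Lemma 4 in the Appendix. That lemma shows that $v_\nu\to w$ with $\xi:=\alpha Mw\in\partial\varphi(w)$. Thus $k^\alpha x^k\to w$, and $w\neq0$ because the type is $p$. Moreover $Bw-(p-2)\xi=Aw\perp V_p$. Part (a) and Euler's identity $p\varphi(w)=\alpha\|w\|_M^2$ complete (14).

(d) Minimizing along rays shows that $\Phi$ attains its minimum, and that every minimizer satisfies $\varphi(w)=\mu\|w\|_M^p=C^\star$. Fix a minimizer $w^\star$. For $\delta\in(0,1)$ and large $k_0$, Lemma 1(iii) shows that the relatively open set
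$$U=\{x\in X:\ \|k_0^\alpha x-w^\star\|<\delta,\ \ k_0^{p\alpha}F(x)<C^\star+\delta\}$$
is nonempty. Start in $U$ and number the iterates from $k_0$; this does not change the limits.

By (6), $\Gamma_{k_0}\le1$ with probability at least $1-\epsilon$ if $k_0$ is large. On this event, $r_j+e_j\le CF_j^{1/p}$. Together, (10) and $G_{k_0}\ge ck_0$ give (15), with $R$ independent of $k_0$, $\delta$ and the sequence.

Taking $k_0=t_{\nu_0}$, the argument of (c) applies with uniform constants. Lemma 4 gives
$$\Phi(w)\le\min\Phi+C\delta+C\nu_0^{-1/2}.$$
For small $\delta$ and large $\nu_0$, the last statement of that lemma forces $w$ to minimize $\Phi$. Hence $k^{p\alpha}F_k\to\varphi(w)=C^\star$. ∎

### 3.1 Cyclic and synchronous implementations

For the synchronous algorithm, $B=T^{-1}$ is symmetric. For the cyclic algorithm, $B$ is symmetric on $V_p$ if $\dim V_p=1$. The same holds if $H$ is block tridiagonal, in particular if $n=2$. Indeed, then $L-L^\top=HJ-JH$ with $J=\operatorname{diag}(I,2I,\dots,nI)$, and this form vanishes on $\ker H$. In all these cases, $C^\star$ is the exact worst-case constant.

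**Remark 1 (Coordinate-wise Newton scaling).** Suppose $D\succ0$, $T=D^{-1}$ and $\sigma<\frac12$. Then $M=D/2$ for the cyclic algorithm and $M=nD$ for uniform sampling. In the symmetric cases above, the two constants (12) have ratio $(2n)^{p\alpha}$. The cyclic algorithm thus needs asymptotically exactly half as many block updates in the worst case.

Symmetry cannot be omitted from (c). The following example uses the all-ones Hessian, a limit of the matrices studied by Sun and Ye [13].

**Example 1.** Take three scalar blocks, $X=\mathbb R^3$, $T_i=1$, $\sigma<\frac12$, and
$$f(x)=\tfrac12(x_1+x_2+x_3)^2+\tfrac14(x_1^2+x_2^2+\kappa x_3^2)^2,\qquad\kappa>0.$$
By Propositions 1 and 2, $\mathcal P=\{4\}$ and the cyclic sequence has type 4 on an open set of initial points. In the basis $(1,-1,0)/\sqrt2$, $(1,1,-2)/\sqrt6$ of $V_4$, we have $\varphi_4=Q^2/4$, where $Q=\langle Su,u\rangle$ and $S=\operatorname{diag}(1,(1+2\kappa)/3)$. Equation (13) becomes
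$$\dot u=-Q\,YSu,\qquad Y=\frac12\begin{pmatrix}3&\sqrt3\\-\sqrt3&3\end{pmatrix},\qquad\text{whence}\quad\frac d{dt}\frac1Q=\frac{3\|Su\|^2}Q.$$
Every limit curve of a sequence of type 4 has $Q\asymp1/t$.

If $\kappa=1$, then $Q=1/(3t)$ and $k^2F_k\to1/36$. Here $\|u\|_*^2=\frac23\|u\|^2$, so $C^\star=1/36$. Thus (b) can be attained without symmetry.

If $\kappa=2$, then $YS$ has eigenvalues $2\pm i$. Since $\int^\infty Q\,dt=\infty$, the curve $u$ passes through every direction, and $1/Q$ is not linear in $t$. By (a), neither $x^k/r_k$ nor $k^2F_k$ converges.

### 3.2 Random implementations

Here $B$ is always symmetric. The next result replaces the bound "rate $\le1$" in [1, Proposition 6].

**Proposition 4 (Asymptotic convergence of the random algorithm).** *Let Assumption 2 hold. From every initial point, almost surely, the sequence converges linearly or satisfies (14) for some $p\in\mathcal P$ and $w\ne0$. If $p=\bar p>2$, the limit below exists for every $x^0\in X$, and*
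$$\sup_{x^0\in X}\ \lim_{k\to\infty}k^{\frac p{p-2}}\,\mathrm E\big[f(x^k)-f(x^\star)\big]=C^\star.$$

*Proof.* The first statement follows from Propositions 2 and 3(c). For $p=\bar p$, it follows with Proposition 3(b) that $k^{p\alpha}F_k$ converges almost surely to a limit in $[0,C^\star]$.

By (4) and Lemma 1(i),
$$\mathrm E_kF_{k+1}^2\le F_k\,\mathrm E_kF_{k+1}\le F_k^2-cF_k^{3-2/p}.$$
By Jensen's inequality, $a_k=\mathrm EF_k^2$ satisfies $a_{k+1}\le a_k-ca_k^{1+1/(2p\alpha)}$, so $a_k=O(k^{-2p\alpha})$. Thus $k^{p\alpha}F_k$ is bounded in $L^2$ and converges in mean. Proposition 3(d) shows that the supremum is $C^\star$. ∎

It remains to decide which type occurs. We return to the setting of [1], where $X$ is a polyhedron and strict complementarity holds: $-\nabla f(0)$ lies in the relative interior of the normal cone $N_X(0)$. The reduced space is $\mathcal Z=N_X(0)^\perp$. It is a product of block subspaces and contains $K$.

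Near $0$, an updated block lands in its factor of $\mathcal Z$. Within $\mathcal Z$, the update is an unconstrained gradient step for $f|_{\mathcal Z}$, in the metric obtained by restricting $T_i^{-1}$. See [1, Propositions 2 and 3] and [14].

That noise avoids unstable sets is a classical principle in stochastic approximation [15]. Here the noise vanishes at the solution, and we use a coupling argument.

**Proposition 5 (Selection of the type).** *Let $X$ be a polyhedron, let $f$ be $C^\infty$ near $0$, and let strict complementarity hold. Suppose that $\mathcal P\ne\emptyset$ and that the $T_i$ are constant and satisfy (2).*

*(a) Suppose the blocks are scalar. Let $p_i$ be the largest growth order of a vector $v\in\mathcal Z$ with $v_i\ne0$, or 2 if there is no such vector. From every initial point, almost surely, the type equals*
$$\max\big(\{2\}\cup\{p_i:\ x_i^k\ne x_i^\star\text{ for infinitely many }k\}\big).$$

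*(b) Suppose $T_i^{-1}\succ H_{ii}$ for all $i$, with blocks of any size. There is a neighborhood $\Omega$ of $0$ in $\mathcal Z$ such that, from Lebesgue-almost every $x^0\in\Omega$, the type is almost surely $\bar p$. If the blocks are scalar and $p_i=\bar p$ for every coordinate of $\mathcal Z$, this holds from every $x^0\in\Omega\setminus\{0\}$.*

*One may take $\Omega=\mathbb R^m$ if $X=\mathbb R^m$, $f$ is $C^2$, $\sigma\le\frac12$, and $T_i^{-1}\succ\nabla^2_{ii}f$ everywhere.*

*Proof.* Almost surely the iterates eventually remain in $\mathcal Z$ near $0$. We work in that space, with the restricted matrices. Fix $v\in\mathcal Z$ with $p=p(v)>2$.

*Curvature along $v$.* We first show that, near $0$,
$$\langle\nabla^2f(x)v,v\rangle\le CF(x)^{1-2/p}.\tag{19}$$
On $[0,2]$, the function $t\mapsto F(tx)$ differs from a polynomial of degree less than $\bar p$ by $O(\|x\|^{\bar p})=O(F(x))$. On $[0,1]$ it is bounded by $F(x)$. Equivalence of norms on polynomials gives $F(2x)\le CF(x)$.

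By Proposition 1, $F(2tv)=O(|t|^p)$. Convexity then gives $0\le F(x+tv)\le CF(x)$ for $|t|\le F(x)^{1/p}$. The Taylor polynomial of degree $p-1$ in $t$ is also $O(F(x))$ on this interval. Bounding its quadratic coefficient proves (19).

*Points from which convergence is fast.* Choose $s>p/(p-2)$ smaller than $p'/(p'-2)$ for all $p'\in\mathcal P$ with $p'<p$. Every sequence of type less than $p$ belongs to one of the increasing events
$$\mathcal E_k=\{F_j\le j^{-s}\text{ for all }j\ge k\}.$$
Fix $\epsilon\in(0,\frac12)$. Let $\Sigma_k$ be the set of $x\in X\cap\mathcal Z$ such that the sequence started from $x^k=x$ satisfies $\mathcal E_k$ with probability at least $1-\epsilon$. By time homogeneity, $\Sigma_{k+1}\subset\Sigma_k$.

On $\mathcal E_{k_0}$, Lévy's law gives $\Pr_k(\mathcal E_k)\ge\Pr_k(\mathcal E_{k_0})\to1$. Thus almost every sequence of type less than $p$ satisfies
$$x^k,\,x^{k+1}\in\Sigma_k\quad\text{for all large }k.\tag{20}$$

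*Coupling.* We claim that, for large $k$ and with constants independent of $\epsilon$,
$$|\langle Bv,x-y\rangle|\le C(\sqrt\epsilon+k^{-\eta})\|x-y\|\qquad(x,y\in\Sigma_k).\tag{21}$$
Run two sequences from $x^k=x$ and $y^k=y$ with the same draws. Let $\tau$ be the first $j\ge k$ at which either cost exceeds $j^{-s}$, so that $\Pr(\tau<\infty)\le2\epsilon$. Put
$$\xi^j=x^j-y^j,\qquad H_j=\int_0^1\nabla^2f(y^j+t\xi^j)\,dt\succeq0.$$
Let $\ell_j$ be the sum of the two step lengths at step $j$. Then $\|H_{j+1}-H_j\|\le C\ell_j$. Applying (3) on dyadic intervals gives $\sum_{k\le j<\tau}\ell_j\le Ck^{(1-s)/2}\le C$.

An update of block $i$ subtracts $T_i(H_j\xi^j)_i$ from $\xi_i^j$. Using (2) for the second line, we obtain
$$\begin{aligned}\mathrm E_j\|\xi^{j+1}\|_B^2&=\|\xi^j\|_B^2-2\langle H_j\xi^j,\xi^j\rangle+\|H_j\xi^j\|_T^2,\\ \mathrm E_j\langle H_j\xi^{j+1},\xi^{j+1}\rangle&\le\langle H_j\xi^j,\xi^j\rangle-c\|H_j\xi^j\|^2.\end{aligned}$$
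For a large constant $\kappa$, the quantity $U_j=\|\xi^j\|_B^2+\kappa\langle H_j\xi^j,\xi^j\rangle$ therefore satisfies
$$\mathrm E_j\big[U_{j+1}/(1+C\ell_j)\big]\le U_j-2\langle H_j\xi^j,\xi^j\rangle.$$
Divide by $\prod_{k\le t<j}(1+C\ell_t)$, which lies between 1 and a constant for $j\le\tau$, and sum. This yields
$$\sup_j\mathrm E\|\xi^{j\wedge\tau}\|^2+\mathrm E\sum_{k\le j<\tau}\langle H_j\xi^j,\xi^j\rangle\le C\|x-y\|^2.\tag{22}$$

Next, $\mathrm E_j\langle Bv,\xi^{j+1}-\xi^j\rangle=-\langle H_jv,\xi^j\rangle$. For $j<\tau$, convexity and (19) give $\langle H_jv,v\rangle\le Cj^{-s(1-2/p)}$, where $s(1-2/p)>1$. The Cauchy–Schwarz inequality for the forms $H_j$, together with (22), gives
$$\big|\mathrm E\langle Bv,\xi^{j\wedge\tau}\rangle-\langle Bv,x-y\rangle\big|\le Ck^{-\eta}\|x-y\|.$$
On $\{\tau=\infty\}$ we have $\xi^j\to0$. By the $L^2$ bound in (22), this event contributes nothing to the expectation as $j\to\infty$. Its complement contributes at most $C\sqrt\epsilon\|x-y\|$. This proves (21).

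*Proof of (a).* If $p_i>2$, choose $v$ with $v_i\ne0$ and $p(v)=p_i$. When coordinate $i$ is drawn,
$$|\langle Bv,\Delta^k\rangle|=\frac{|v_i|}{\pi_iT_i}\|\Delta^k\|.$$
Take $\epsilon$ small. For almost every sequence of type less than $p_i$, (20) and (21) force $\Delta_i^k=0$ for large $k$, hence $x_i^k=0$ eventually. The type is therefore at least the stated maximum.

Conversely, if the type is $p>2$, the vector $w$ in (14) belongs to $\mathcal Z$ and satisfies $0<\varphi_p(w)<\infty$. Thus $p(w)=p$. Any coordinate with $w_i\ne0$ has $p_i\ge p$ and $x_i^k\ne0$ for large $k$.

*Proof of (b).* Take $p(v)=\bar p$. For small $\epsilon$ and large $k$, (21) shows that the closure of $\Sigma_k$ meets each line parallel to $v$ at most once. It is therefore Lebesgue-null in $\mathcal Z$.

Let $\Omega$ be a small open sublevel set of $F$ in $\mathcal Z$, or $\mathbb R^m$ under the last hypothesis. It is convex and invariant, and all step sizes there equal 1. Since $T_i^{-1}\succ\nabla_{ii}^2f$ on $\Omega$, each update is an injective $C^1$ local diffeomorphism fixing $0$.

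There are countably many finite compositions of updates, so the points that can reach $\Sigma_k$ form a null set. The first assertion follows from (20). Injectivity also shows that a nonzero point never reaches $0$, so the second follows from (a). ∎

**Corollary 1 (Hessian of corank one).** *Let $X=\mathbb R^m$ with scalar blocks, let $f$ be $C^\infty$, and let $\sigma\le\frac12$. Suppose the $T_i$ are constant with $T_i\nabla_{ii}^2f<1$ everywhere. Suppose $\ker H=\mathbb Rv$, where all $v_i\ne0$, and $f(tv)=\lambda t^p+O(t^{p+1})$ with $\lambda>0$. Then, from every $x^0\ne x^\star$, almost surely and in mean,*
$$k^{\frac p{p-2}}\big[f(x^k)-f(x^\star)\big]\ \longrightarrow\ \lambda^{-\frac2{p-2}}\left[\frac1{p(p-2)}\sum_{i=1}^m\frac{v_i^2}{\pi_iT_i}\right]^{\frac p{p-2}}.$$
*The asymptotically optimal probabilities are $\pi_i\propto|v_i|/\sqrt{T_i}$.*

*Proof.* By Proposition 1, $\mathcal P=\{p\}$, $p$ is even, and $\varphi_p(tv)=\lambda t^p$. By Proposition 5(b), the type is almost surely $p$. In (14) we have $w=tv$ with $t\ne0$ and $p(p-2)\lambda t^{p-2}=\|v\|_B^2$, which gives the limit. Convergence in mean was shown in the proof of Proposition 4. The Cauchy–Schwarz inequality gives the optimal probabilities. ∎

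**Remark 2.** The word "every" depends on the random draws. For $f(x)=\frac12(x_1-x_2)^2+(x_1+x_2)^4$, the synchronous algorithm with $T=I/4$ converges linearly on the line $x_1=-x_2$.

## Appendix: proofs and auxiliary results

Globally subanalytic sets are stable under first-order definitions [16]. We use two further facts.

**(F1)** If $h(a,r)\geq0$ is globally subanalytic, then for each $a$, either $h(a,r)=0$ for small $r>0$, or $h(a,r)\sim c(a)r^{s(a)}$ as $r\to0$, with $c(a)>0$. The exponents $s(a)$ range over a finite set of rationals [17, Proposition 5.2].

**(F2)** If $\Psi$ is $C^1$ and subanalytic, and $a\in\mathbb R$, then on each compact set there is $\vartheta\in[\frac12,1)$ such that $|\Psi-a|^\vartheta\le C\|\nabla\Psi\|$ wherever $|\Psi-a|$ is small. This is the Łojasiewicz inequality [18, Theorem 3.1], combined with a finite covering.

*Proof of Lemma 1.* Under Assumption 1(a), the restriction of $F$ to a small closed ball is globally subanalytic. Under (b), replacing $f$ by its Taylor polynomial of degree $N$ changes $F(x)$ by a factor $1+O(\|x\|)$. This preserves (i) and (ii), and moves bounded parts of the epigraphs in (iii) by $O(r)$. We may therefore apply (F1) in both cases.

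For each $(u,\delta)$, (F1) gives $\psi\asymp r^{s(u,\delta)}$, with finitely many exponents in all. The exponent is monotone in $\delta$, hence constant for small $\delta$. This defines $p(u)$.

Given $\delta$, cover the unit sphere by finitely many open balls with centers $u$ and radii $\delta_u\le\delta/2$ such that $s(u,\delta_u)=p(u)$. If $x$ is small and $x/\|x\|$ lies in the ball centered at $u$, then $F(x)\ge c\|x\|^{p(u)}$. This proves the growth bound near $0$, and compactness extends it to bounded sets.

For small $\theta_0$, the hypothesis of (ii) forces $p(u)>p$, hence $p(u)\ge p'$. A point attaining $\psi(u,\delta_u,\|x\|)$ is the required $z$.

For (iii), let $d_r$ be the distance function to the epigraph of the rescaled subanalytic function. These functions are 1-Lipschitz and vanish at the origin. By (F1) they converge pointwise, hence locally uniformly, and the limit $d_0$ is the distance to a closed, globally subanalytic set. Applying (F1) again gives $\sup_{\|y\|\le R}|d_r(y)-d_0(y)|\le Cr^\eta$.

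The limit set is a convex epigraph, being the limit of the convex epigraphs of $r^{-p}F(r\,\cdot)$. The map $(u,t)\mapsto(\lambda u,\lambda^pt)$ sends the epigraph at scale $r$ to the one at scale $r/\lambda$. This gives homogeneity. ∎

*Proof of Proposition 1.* Put $g(x)=f(x)-\langle\nabla f(0),x\rangle\ge0$. On $X$ the linear term is nonnegative too. If $u\notin K$, then $F(rv)\ge cr^2$ for $v$ near $u$ and small $r$, so $p(u)\le2$. If $0\ne u\in K$, then $F(tu)=g(tu)$ for small $t>0$. The order of this zero is finite by Lemma 1(i), even, and at least 4.

By convexity, the sets $Y_j=\{v:g(tv)=O(|t|^j)\}$ form a decreasing chain of subspaces, with $Y_2=\mathbb R^m$ and $Y_3=Y_4=\ker H$. Fix an even $p\ge4$ and a basis adapted to $Y_2\supset\dots\supset Y_p$. Give each basis vector the weight $j_i$, the largest $j\le p$ for which it belongs to $Y_j$. In these coordinates, put $S_ry=(r^{p/j_i}y_i)_i$.

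Convexity gives $g(x)\le C\sum_i|x_i|^{j_i}$ near $0$, so $r^{-p}g(S_ry)$ is locally bounded as $r\to0$. Up to $O(r)$, it equals a polynomial in $y$ whose coefficients are constant multiples of powers of $r$. These coefficients must be bounded, so they converge. The limit $Q$ is a nonnegative convex polynomial with $Q(S_ry)=r^pQ(y)$.

The zero set of $Q$ is convex and contains the line through any two of its points, so it is a subspace. Being invariant under $S_r$, it splits according to the weights. A nonzero vector $y$ of pure weight $j<p$ has $Q(y)=\lim_{t\downarrow0}g(ty)/t^j>0$. Hence the zero set lies in $Y_p$.

Let $u\in K\cap Y_p$. Then $\varphi_p(u)\le Q(u)=D^pf(0)[u,\dots,u]/p!$. Choose $v_r\to u$ with $r^{-p}F(rv_r)\to\varphi_p(u)$, and put $y_r=S_r^{-1}(rv_r)$. The weight-$p$ component of $y_r$ tends to $u$.

If $\|y_r\|\to\infty$ along a subsequence, convexity shows that a limit of $y_r/\|y_r\|$ is a nonzero root of $Q$ with no weight-$p$ component. This is impossible. Hence $y_r$ has a limit point $y$, with weight-$p$ component $u$, and
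$$Q(y)\le\varphi_p(u)\le Q(u).$$
If $u\notin Y_{p+1}$, then $Q(y)>0$, since $Q(y)=0$ would force $y=u$. Thus $p(u)=p$. Distinct orders correspond to distinct strict inclusions in the chain below $\ker H$, which bounds their number.

In the two special cases, $Y_p=\ker H$ and the only weights are 2 and $p$. For $y'$ of weight 2,
$$Q(y'+u)=\tfrac12\langle Hy',y'\rangle+\langle y',b(u)\rangle+Q(u),$$
where $b$ is homogeneous of degree $p/2\ge2$. The Hessian with respect to $u$ is affine in $y'$ and positive semidefinite for all $y'$. Hence the middle term vanishes, and $Q(y)\ge Q(u)$. ∎

The last lemma uses the Moreau envelope as a Lyapunov function, following Davis and Drusvyatskiy [19], together with Łojasiewicz's length argument.

**Lemma 4.** *Let $\varphi=\varphi_p$ and $\Phi=\varphi-\frac\alpha2\|\cdot\|_M^2$. For each $R$ there is $R'$ with the following property. Suppose that, for $\nu\ge\nu_0$,*
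$$\|v_\nu\|+\varphi(v_\nu)\le R,\qquad\|v_{\nu+1}-v_\nu\|\le C\nu^{-1/2},\qquad c/\nu\le h_\nu\le C/\nu,$$
*and that (18) holds whenever $\|y\|+\varphi(y)\le R'$. Then $v_\nu$ converges to a point $w$ with*
$$\alpha Mw\in\partial\varphi(w),\qquad\Phi(w)\le\Phi(v_{\nu_0})+C\nu_0^{-1/2}.$$
*If $\Phi$ attains its minimum, there is $\epsilon>0$, depending only on $\Phi$ and $R$, such that $\Phi(w)<\min\Phi+\epsilon$ implies $\Phi(w)=\min\Phi$.*

*Proof.* Use the inner product defined by $M$, with norm $|\cdot|$. Put
$$\Psi(v)=\min_y\big\{\Phi(y)+\alpha|y-v|^2\big\}=\min_y\big\{\varphi(y)+\tfrac\alpha2|y-2v|^2\big\}-\alpha|v|^2.$$
The minimizer $y(v)$ is unique and continuous in $v$, and $\alpha(2v-y(v))$ is a subgradient of $\varphi$ at $y(v)$. The function $\Psi\le\Phi$ is subanalytic and $C^1$, with gradient $2\alpha(v-y(v))$. Choose $R'$ to bound $\|y(v)\|+\varphi(y(v))$ for $\|v\|\le R$. Put $g_\nu=|v_\nu-y(v_\nu)|$.

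Take $y=y(v_\nu)$ in (18). We have $\Phi(y)=\Psi(v_\nu)-\alpha g_\nu^2$ and $\Phi(v_{\nu+1})\ge\Psi(v_{\nu+1})\ge\Psi(v_\nu)-C\nu^{-1/2}$. The bracket in (18) is therefore at most $-\frac\alpha2g_\nu^2+C\nu^{-1/2}$. Consequently,
$$\Psi(v_{\nu+1})-\Psi(v_\nu)\le\alpha\big(|v_{\nu+1}-y|^2-|v_\nu-y|^2\big)\le-\alpha^2h_\nu g_\nu^2+C\nu^{-3/2}.$$
Thus $\Psi(v_\nu)$ has a limit $\Psi^\star\le\Phi(v_{\nu_0})+C\nu_0^{-1/2}$.

For large $C'$, the sequence $E_\nu=\Psi(v_\nu)-\Psi^\star+C'\nu^{-1/2}$ decreases to 0 and satisfies
$$E_\nu-E_{\nu+1}\ge c\nu^{-1}(g_\nu+\nu^{-1/4})^2.$$
By (F2), $E_\nu^\vartheta=O(g_\nu+\nu^{-1/4})$. Concavity of $t^{1-\vartheta}$ then gives $g_\nu/\nu=O(E_\nu^{1-\vartheta}-E_{\nu+1}^{1-\vartheta})$, so $\sum g_\nu/\nu<\infty$. Minimizing $g_\nu$ over dyadic intervals, we obtain indices $n_i\in[2^i,2^{i+1})$ with $\sum_ig_{n_i}<\infty$.

Now fix a large $\nu$, keep $y=y(v_\nu)$, and put $D_j=|v_j-y|^2$. The subgradient inequality at $y$ gives $\Phi(y)-\Phi(v_j)\le2\alpha g_\nu\sqrt{D_j}+\frac\alpha2D_j$. By (18),
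$$D_{j+1}\le D_j+h_j\big(2\alpha g_\nu^2+4\alpha D_{j+1}\big)+Cj^{-2}.$$
Since $D_\nu=g_\nu^2$, the discrete Gronwall inequality yields
$$|v_j-v_\nu|\le C(g_\nu+\nu^{-1/2})\qquad(\nu\le j\le4\nu).$$
Applied at the indices $n_i$, this shows that $v_\nu$ is a Cauchy sequence.

Its limit satisfies $y(w)=w$, because $g_{n_i}\to0$. Hence $\alpha Mw\in\partial\varphi(w)$, $\nabla\Psi(w)=0$, and $\Phi(w)=\Psi(w)=\Psi^\star$. The last assertion is (F2) at the level $a=\min\Phi$. ∎
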